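# A Short Proof, and a Correction, of the Multi-Pass Memory Lower Bound for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The core problem of Brown, Bun, and Smith (COLT 2022) asks a streaming algorithm to learn $k$ subpopulations of $\{0,1\}^d$, each with at most $\rho$ fixed features, from $N$ samples. The main theorem of Li, Wang, and Zhang (COLT 2025) states that $L$-pass algorithms need $\Omega(k^2d/(NL\rho^2))$ bits of memory.

That statement cannot be proved in full, because it is false already for $L=2$ and $\rho=1$. We give a short, self-contained proof of the corrected bound
$$\Omega\Big(\frac{k^2d}{NL\rho\,\lambda}\Big),\qquad \lambda=2^{\sqrt{2\log_2(N/k)}},$$
with $\lambda=1$ for one pass. This recovers the published bound whenever $\rho\ge\lambda$, and improves it by a factor $\rho$ when $L=1$ or $N=O(k)$. We also give a multi-pass algorithm that matches the corrected bound up to a factor $O(\log^4(N/k))$ on an infinite family of parameters.

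The lower bound uses no intermediate tasks and no reductions. Its ingredients are the Efron–Stein inequality, the chain rule, and an inequality of Jayram, which we prove in full.

**Keywords:** multi-pass streaming, memory lower bounds, Hellinger distance, Efron–Stein inequality

## 1. Introduction

A learner that reads its data as a stream may need far more memory than its final hypothesis occupies. Brown et al. (2022) proved this for one-pass learners of several natural classes, including sparse linear classifiers over quadratic features. Their bounds all come from one distributional problem.

**Definition 1 (The core problem)** *Let $N,k,d$ and $\rho\le d$ be positive integers. Independently for each $j\in[k]$, draw a pattern $F_j\in\{0,1,\ast\}^d$ as follows. Choose $r\in\{0,\dots,\rho\}$ uniformly and a uniform $r$-subset $J_j\subseteq[d]$. Put uniform bits on $J_j$ (the fixed coordinates) and $\ast$ elsewhere (the free coordinates). Let $P_j$ be the uniform distribution on strings that agree with $F_j$ on $J_j$.*

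*Given $F=(F_1,\dots,F_k)$, the stream consists of $N$ independent samples $(\sigma_i,X_i)$, where the label $\sigma_i\in[k]$ is uniform and $X_i\sim P_{\sigma_i}$. From its final state, the algorithm outputs a function $h:[k]\times\{0,1\}^d\to\{0,1\}$. Its advantage is*
$$\mathbb E\,[h(j,Y)-h(j,U)],$$
*where $j\in[k]$ is uniform, $Y\sim P_j$ is a fresh sample, and $U\in\{0,1\}^d$ is uniform.*

This is Task C of Brown et al. (2022) and of Li et al. (2025, Definition 13), the problem that both papers analyze.[^1] The former paper proved a one-pass bound of $\Omega(k^2d/(N\rho^4))$ for $\rho=o(d^{1/4})$. The main result of the latter is the following statement.

**Claim 2 (Li et al. (2025), Theorem 4)** *For $\rho=o(\sqrt d)$, constant advantage on the core problem in $L$ passes requires $\Omega\big(k^2d/(NL\rho^2)\big)$ bits of memory.*

Their argument passes through three auxiliary tasks and a multi-pass information measure. We address the following question.

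> *Question 1: How much of Claim 2 is true, and is there a direct proof?*

[^1]: The introduction of Li et al. (2025) informally describes the problem as testing the whole stream against a uniform one. Read literally, that test takes only one pass and $O(d)$ bits with $N=O(k\log d)$, since watching one subpopulation suffices. We therefore use their formal definition.

### 1.1. Our contributions

Throughout, $T=N/k$ and $\log=\log_2$. Put $\Lambda(x)=2^{\sqrt{2\log x}}$ for $x\ge1$, and $\Lambda(x)=1$ for $x<1$.

**Theorem 3** *Let $\rho\le d/2$. Suppose a randomized $L$-pass algorithm with $S$ bits of memory has advantage $\delta>0$ on the core problem. Then $N\ge\delta k$ and*
$$S\ \ge\ \frac{\delta^2}{128}\cdot\frac{k^2d}{(N+k)\,L\,\rho\,\lambda},\qquad
\lambda=\begin{cases}1&\text{if }L=1,\\ \min\{k,\ \Lambda(2T/\delta)\}&\text{if }L\ge2.\end{cases}$$

For constant $\delta$ we have $N+k=O(N)$ and $\Lambda(2T/\delta)\le\Lambda(2/\delta)\Lambda(T)=O(\Lambda(T))$. This gives the following.

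**Corollary 4** *The bound of Claim 2 holds whenever $\rho=\Omega(\min\{k,\Lambda(T)\})$. If $L=1$ or $N=O(k)$, it holds for every $\rho\le d/2$, with $\rho$ in place of $\rho^2$.*

For example, Claim 2 holds for all $L$ if $\rho\ge T^{\varepsilon}$ for a fixed $\varepsilon>0$. For one pass, the improved bound matches the $O(k^2d/(N\rho))$ algorithm that Brown et al. (2022) give for $N=\Omega(k\log d)$.

Some restriction of this kind is necessary.

**Theorem 5** *For infinitely many $T$, the following holds with $k=d=T^5$ and $N=kT$. For all $1\le\rho\le T$ and $2\le L\le T$, there is a deterministic $L$-pass algorithm for the core problem with memory*
$$O\Big(\frac{k^2d}{NL\rho}\cdot\frac{\log^4T}{\Lambda(T)}\Big).$$
*Its advantage is within $o(1)$ of the best advantage possible with full knowledge of $F$. In particular, it is at least $1/4-o(1)$.*

On this family, Claim 2 is false for $\rho=o(\Lambda(T)/\log^4T)$ and true for $\rho=\Omega(\Lambda(T))$. We leave the window between these ranges open. For $\rho=1$, the claim fails by more than any power of $\log(Nkd)$.

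Theorem 5 does not contradict the Bit-Bias bounds of Li et al. (2025). Their corollary on agnostic learning is derived from Claim 2, but we do not assert that the corollary is false.

### 1.2. Related works

**Information measures for streaming.** Braverman et al. (2020) introduced the method of charging each memory state for its information about each earlier sample. Braverman et al. (2024) extended it to several passes, and Garg et al. (2026) applied that extension to detecting planted structures. Our Lemma 7 is a variant of these memory bounds, phrased with crossing sequences (Hennie, 1965) so that it is just the chain rule.

Our one-pass averaging over the next label is due to Brown et al. (2022). They also remark that advance knowledge of the arrival sequence lowers the information cost. Theorem 5 obtains that knowledge from the first pass and quantifies the saving in memory.

**Hellinger methods.** Lemma 13 and its halving proof are due to Jayram (2009). Braverman et al. (2016) combined that inequality with a likelihood-ratio bound, as we do in Step 2 of Appendix B.2. Summing information over coordinates follows Bar-Yossef et al. (2004). Li et al. (2025) also build on Jayram's inequality, and Kazemi and Jog (2026) revisit their Bit-Bias bound. Our use of Efron–Stein is in the spirit of Assouad's method and of the Poincaré-type arguments of Andoni et al. (2010). We know of no earlier use of it for the core problem.

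## 2. Preliminaries

Information is measured in nats. For distributions $P,Q$ on a finite set, we write
$$D(P,Q)=\|\sqrt P-\sqrt Q\|_2^2=2-2\sum_x\sqrt{P(x)Q(x)}.$$
Appendix A lists the textbook facts used in the lower bound.

### 2.1. Randomness in streaming algorithms

An algorithm with $S$ bits of memory has at most $2^S$ states between samples. Its transitions may depend on the position and the pass. Its transitions and output may also depend on a random string that is available at no cost. Some value of this string preserves advantage at least $\delta$, so we fix that value and treat the algorithm as deterministic.

### 2.2. Information notion

Fix the label sequence $\sigma$. Given $F$, the strings $X_1,\dots,X_N$ are independent.

Let $W_i$ be the list of the $L$ states reached just after position $i$, one from each pass. Let $W_0$ list the states in which the passes begin. Then
$$(W_{i-1},X_i)\text{ determines }W_i,\qquad\text{and}\qquad W_N\text{ determines }W_0.\tag{1}$$

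**Definition 6** *For fixed $\sigma$ and $1\le p\le i\le N$, let*
$$w_\sigma(p,i)=I(X_p;W_i\mid X_{<p},X_{>i},F).$$

**Lemma 7** *For every $\sigma$ and $i$, we have $\sum_{p\le i}w_\sigma(p,i)\le LS$.*

**Proof** By the chain rule, the sum equals $I(X_{\le i};W_i\mid X_{>i},F)\le H(W_i)\le LS$. ∎

## 3. Proof Sketch

### 3.1. A single subpopulation

Let $\delta_{\sigma,j}\in[-1,1]$ be the advantage conditioned on the label sequence $\sigma$ and the test label $j$. Thus $\mathbb E_{\sigma,j}\,\delta_{\sigma,j}\ge\delta$. Everything follows from one inequality.

**Lemma 8** *Let $\rho\le d/2$. Fix $\sigma$, $j$, and any cuts $0=i_0<i_1<\dots<i_n=N$. Let $G_g$ be the set of positions with label $j$ in the block $(i_{g-1},i_g]$. Then*
$$\delta_{\sigma,j}^2\ \le\ \frac{8\rho}{d}\sum_{g=1}^n2^{|G_g|}\sum_{p\in G_g}w_\sigma(p,i_g).$$

The idea is that a successful final state must depend on the values of the fixed bits. Efron–Stein bounds this dependence by the effect of freeing one coordinate at a time. That single step replaces both the reduction from Task B to Task B′ and the hybrid argument over $r$ in the earlier proofs, and it saves a factor $\rho$. Jayram's inequality then divides the effect of one coordinate among the blocks.

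Since we analyze the given algorithm directly, we need no simulations, no semi-private randomness and no idle extra pass. Lemma 7 and (1) replace the results that Li et al. (2025) import from Braverman et al. (2024).

### 3.2. Choosing the cuts

Consecutive occurrences of a label are typically about $k$ positions apart. Taking the cheapest cut in such a gap gains a factor $k$, and averaging over $j$ gains another. Short gaps are the obstacle. We skip them, paying $2^t$ for a block with $t$ occurrences. This works unless the label has the following configuration.

**Definition 9 (Bursts)** *For an integer $m\ge1$, put*
$$\ell_t=k\,2^{t-m-1}\quad(1\le t\le m),\qquad q=\prod_{t=1}^m\frac{\ell_t}{k}=2^{-m(m+1)/2}.$$
*A burst of label $j$ is a run $p_0<\dots<p_m$ of consecutive occurrences of $j$ with $p_t-p_{t-1}\le\ell_t$ for every $t\in[m]$.*

There are at most $N\prod_t\ell_t$ candidate tuples, and each carries only the label $j$ with probability $k^{-m-1}$. Hence
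$$\Pr_\sigma[j\text{ has a burst}]\le Tq.\tag{2}$$
Bursts therefore disappear at $m\approx\sqrt{2\log T}$, which explains the factor $2^m\approx\Lambda(T)$.

For slightly smaller $m$, almost every label has a burst, and a first pass can locate it. In a later pass, each sample of the burst halves the list of coordinates that might be fixed. Long lists are then held only briefly, which gives Theorem 5.

**Organization of the appendices.** Appendix B proves Lemma 8. Appendix C deduces Theorem 3 and identifies the faulty step in the published argument. Appendix D proves Theorem 5 and is not needed for the lower bound.

## Appendix A. Basics of Information Theory

Besides the chain rule and data processing, we use three standard facts.

**Fact 10** *We have $\mathrm{TV}(P,Q)^2\le D(P,Q)\le\mathrm{KL}(P\|Q)$. Applying the same function to both distributions does not increase $D$.*

**Fact 11** *If $Z_1,\dots,Z_n$ are independent, then $\sum_cI(Z_c;\Pi)\le I(Z_1,\dots,Z_n;\Pi)$ for every $\Pi$.*

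**Fact 12 (Efron–Stein; Boucheron et al. (2013), Theorem 3.1)** *Let $B$ have independent coordinates, and let $B'$ be an independent copy of $B$. Let $f$ and the $f_c$ be real functions with finite second moments, where $f_c$ does not depend on coordinate $c$. Then*
$$\mathbb E\,(f(B)-f(B'))^2=2\operatorname{Var}f(B)\le2\sum_c\mathbb E\,(f(B)-f_c(B))^2.$$

## Appendix B. A Bound for a Single Subpopulation

### B.1. Cut-and-paste and subadditivity

**Lemma 13 (Jayram (2009))** *Let $\Pi$ take finitely many values. Let $E_1,\dots,E_n$ be events of positive probability that are independent, and also independent given $\Pi$. For $A\subseteq[n]$, let $Q_A$ be the law of $\Pi$ given $\bigcap_{g\in A}E_g$, and put $\varphi(A)=D(Q_A,Q_\emptyset)$. Then*
$$\varphi([n])\le4\sum_g\varphi(\{g\}).$$

**Proof** By Bayes' rule,
$$Q_A(\pi)=Q_\emptyset(\pi)\prod_{g\in A}\frac{\Pr[E_g\mid\Pi=\pi]}{\Pr[E_g]}.$$
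For disjoint $A,A'$ this gives $Q_AQ_{A'}=Q_{A\cup A'}Q_\emptyset$, and so $\varphi(A\cup A')=D(Q_A,Q_{A'})$.

Take disjoint sets $A_1,\dots,A_s$ with $s$ even, and put $v_a=\sqrt{Q_{A_a}}-\sqrt{Q_\emptyset}$. Then
$$\sum_{a<b}\varphi(A_a\cup A_b)=\sum_{a<b}\|v_a-v_b\|^2=s\sum_a\|v_a\|^2-\Big\|\sum_av_a\Big\|^2\le s\sum_a\varphi(A_a).$$
A uniform perfect matching contains each pair with probability $1/(s-1)$. So we can merge the sets in pairs while multiplying the sum of their $\varphi$-values by at most $s/(s-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}\le2\,(1-\sum_{l\ge2}2^{-l})^{-1}=4$. ∎

### B.2. Proof of Lemma 8

Keep $\sigma$ and $j$ fixed. For any tuple of patterns $F$, let $\mu_F$ be the law of the final state. For $b\in\{0,1,\ast\}$, let $F^{c\leftarrow b}$ be $F$ with coordinate $c$ of $F_j$ set to $b$.

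**Step 1: from the advantage to one coordinate.** Obtain $F'$ from $F$ by redrawing the bits of $F_j$ on $J_j$, and let $Y\sim P_j$ be drawn according to $F$. Given $F'$, the string $Y$ is uniform. Training on $F'$ and testing on $Y$ therefore gives expected value $\mathbb E\,h(j,U)$, while training on $F$ gives $\mathbb E\,h(j,Y)$. By Fact 10 and Jensen's inequality,
$$\delta_{\sigma,j}^2\le\big(\mathbb E\,\mathrm{TV}(\mu_F,\mu_{F'})\big)^2\le\mathbb E\,D(\mu_F,\mu_{F'}).$$

Condition on $J_j$ and the other patterns. For each state $z$, apply Fact 12 to the bits on $J_j$, with $f=\sqrt{\mu_F(z)}$ and $f_c=\sqrt{\mu_{F^{c\leftarrow\ast}}(z)}$. Summing over $z$ and removing the conditioning gives
$$\delta_{\sigma,j}^2\le2\,\mathbb E_F\sum_{c\in J_j}D(\mu_F,\mu_{F^{c\leftarrow\ast}}).$$

Now index each term by the pattern in which $c$ is free. If $|J_j|=r<\rho$, $c\notin J_j$ and $b\in\{0,1\}$, the prior probabilities satisfy
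$$\frac{\Pr[F^{c\leftarrow b}]}{\Pr[F]}=\frac{\binom dr}{2\binom d{r+1}}=\frac{r+1}{2(d-r)}\le\frac\rho d.$$
Therefore
$$\delta_{\sigma,j}^2\le\frac{2\rho}{d}\,\mathbb E_F\sum_{c\notin J_j}\ \sum_{b\in\{0,1\}}D(\mu_F,\mu_{F^{c\leftarrow b}}).\tag{3}$$

**Step 2: from one coordinate to the blocks.** Fix $F$, and let $\Pi=(W_{i_0},\dots,W_{i_n})$. This determines the final state.

An attainable value $\pi$ of $\Pi$ specifies entry and exit states for each block in each pass. By induction along the computation, $\Pi=\pi$ holds exactly when every block takes its specified entry states to its specified exit states. This is one condition per block, so the blocks remain independent given $\Pi$.

For $c\notin J_j$ and $b\in\{0,1\}$, let $E_g^{c,b}$ be the event that $X_p$ has bit $b$ in coordinate $c$ for all $p\in G_g$. Conditioning on these events for all $g$ changes the law of the stream from that under $F$ to that under $F^{c\leftarrow b}$. Lemma 13 and Fact 10 give
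$$D(\mu_F,\mu_{F^{c\leftarrow b}})\le4\sum_g\mathrm{KL}\big(\mathrm{law}(\Pi\mid E_g^{c,b})\,\big\|\,\mathrm{law}(\Pi)\big).$$

Blocks with $G_g=\emptyset$ contribute zero. For any other block, the column $X^c_{G_g}$ of $c$-th coordinates is uniform on $2^{|G_g|}$ values. The information $I(X^c_{G_g};\Pi)$ is the average of the corresponding $2^{|G_g|}$ divergences, and the terms for $b=0,1$ are two of these. Summing over $b$, and then over $c$ with Fact 11, we get
$$\sum_{c\notin J_j}\sum_bD(\mu_F,\mu_{F^{c\leftarrow b}})\le4\sum_g2^{|G_g|}\,I(X_{G_g};\Pi).\tag{4}$$

**Step 3: from a block to its cut.** Write $G=G_g$ and $i=i_g$. For $p\in G$, the triple $(W_i,X_{>i},X_{<p})$ determines $\Pi$. Indeed, by (1) it determines $W_i,\dots,W_N$, then $W_0$, and then $W_1,\dots,W_{p-1}$. By the chain rule, independence of the samples and data processing,
$$I(X_G;\Pi)\le\sum_{p\in G}I(X_p;\Pi\mid X_{<p},X_{>i})\le\sum_{p\in G}I(X_p;W_i\mid X_{<p},X_{>i}).$$
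The average of the right side over $F$ is $\sum_{p\in G}w_\sigma(p,i)$. Substituting into (4) and then (3) proves the lemma. ∎

## Appendix C. A Lower Bound for the Core Problem

We now prove Theorem 3. If $j$ does not occur in $\sigma$, Lemma 8 gives $\delta_{\sigma,j}=0$. Hence $\delta\le\Pr[j\text{ occurs}]\le N/k$.

### C.1. One pass

For a position $p$, let $i(p)$ be the position just before the next occurrence of $\sigma_p$, or $N$ if there is none. For each label $j$ that occurs, apply Lemma 8 with the cuts $\{i(p):\sigma_p=j\}$. Every $G_g$ is a singleton, so
$$\delta^2\le\mathbb E_{\sigma,j}\,\delta_{\sigma,j}^2\le\frac{16\rho}{dk}\,\mathbb E_\sigma\sum_pw_\sigma(p,i(p)).$$
Moreover,
$$\sum_pw_\sigma(p,i(p))\le\sum_pw_\sigma(p,N)+\sum_{i<N}\sum_{p\le i}\mathbf 1[\sigma_{i+1}=\sigma_p]\,w_\sigma(p,i).$$

With one pass, $W_i$ is a function of the first $i$ samples. The conditioning on $X_{>i}$ in Definition 6 can then be dropped, so $w_\sigma(p,i)$ depends only on $\sigma_1,\dots,\sigma_i$. In expectation, each indicator may thus be replaced by $1/k$.

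By Lemma 7, the expected sum is at most $S+NS/k$. Therefore $\delta^2\le16\rho S(N+k)/(dk^2)$. ∎

### C.2. Several passes

Use Definition 9 with
$$m=\min\Big\{\lfloor\log k\rfloor+1,\ \big\lceil\sqrt{2\log(2T/\delta)}\,\big\rceil\Big\},$$
so that $2^m\le2\lambda$. If $m$ is the first value, then $\ell_1<1$ and there are no bursts. Otherwise $Tq\le T2^{-m^2/2}\le\delta/2$. In either case, by (2), a given label has a burst with probability at most $\delta/2$.

Fix $\sigma$ and a label $j$ that occurs but has no burst. Group its occurrences greedily from left to right. Counting from the first ungrouped occurrence, there is a $t\le m$ such that the $t$-th occurrence is either the last in the stream or is followed by a gap longer than $\ell_t$. Otherwise a burst would start there. Make these $t$ occurrences the next group $G$.

If $G$ is the last group, cut at $N$. Its term in the sum of Lemma 8 is at most $2^m\sum_{p\in G}w_\sigma(p,N)$.

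For any other group, more than $\ell_t$ cuts separate $G$ from the next occurrence. Choose the cut $i$ among them that minimizes $\sum_{p\in G}w_\sigma(p,i)$. A minimum is at most an average, so the term of $G$ is at most
$$\frac{2^t}{\ell_t}\sum_{p\in G}\sum_{i\ge p}w_\sigma(p,i)=\frac{2^{m+1}}k\sum_{p\in G}\sum_{i\ge p}w_\sigma(p,i).$$

Each position belongs to at most one group of one label. Summing over labels and using Lemma 7,
$$\sum_{j\text{ without a burst}}\delta_{\sigma,j}^2\le\frac{8\rho}d\Big(2^mLS+\frac{2^{m+1}}kNLS\Big)\le\frac{32\rho\lambda LS(N+k)}{dk}.$$
The pairs $(\sigma,j)$ without a burst contribute at least $\delta/2$ to the advantage. By Jensen's inequality,
$$\frac{\delta^2}4\le\mathbb E_{\sigma,j}\big[\delta_{\sigma,j}^2\,\mathbf 1[j\text{ has no burst}]\big]\le\frac{32\rho\lambda LS(N+k)}{dk^2}.$$
This completes the proof of Theorem 3. ∎

**Remark 14** The argument of Li et al. (2025) fails at their inequality (3), in the proof of their Theorem 30. The information term for a pair $(p,i)$ is counted only if $\sigma_p=\sigma_{i+1}=j$, which has probability $1/k^2$. However, the term is evaluated conditionally on the positions of label $j$, and is then identified with its unconditioned value.

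With one pass, conditioning on $\sigma$ throughout repairs this, as in Appendix C.1. With two passes, the term can depend on $\sigma_{i+1}$. The algorithm can make it large just when it is counted.

## Appendix D. An Upper Bound for the Core Problem

We prove Theorem 5. Let $m$ be large, take $q$ and $\ell_t$ from Definition 9, and set
$$T=m^2/q,\qquad k=d=T^5,\qquad N=kT.$$
Then $\log T=\Theta(m^2)$ and $\Lambda(T)=2^{\sqrt{m^2+m+4\log m}}=\Theta(2^m)$. Also $2^m\le T$, and all $\ell_t$ and $q\ell_1$ are integers.

Let $d'=\min\{d,\lceil md/\rho\rceil\}$. Split $[d']$ into $L-1$ slices of size at most $u=\lceil d'/(L-1)\rceil$. Note that
$$T^3\le u=O\big(md/(\rho L)\big).$$
All asymptotics are as $m\to\infty$, uniformly in $\rho$ and $L$.

### D.1. The algorithm

1. In the first pass, store $\sigma$. Call a label $j$ *active* if it has a burst starting in $[N/2]$, and let $a_j$ be the first such start.
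2. Devote each later pass to one slice. At position $a_j$, create a list for $j$ containing every coordinate of the slice with its value in $X_{a_j}$. At each later sample of label $j$ in this pass, delete the entries that disagree with the sample. Keep the surviving entries when the pass ends.
3. Output the function $h$ that accepts $(j,y)$ exactly when $y$ agrees with all entries kept for $j$.

If the memory would exceed the bound computed in Appendix D.3, the algorithm stops and outputs $h=0$.

### D.2. Typical streams

**Claim 15** *Each label is active with probability $1-o(1)$.*

**Proof** Extend $\sigma$ to an infinite uniform sequence. The gaps between occurrences of $j$ are independent geometric variables with mean $k$. Put $x_t=\ell_t/k$, so that $\sum_tx_t<1$. A given run of $m$ gaps forms a burst with probability
$$\prod_t\big(1-(1-1/k)^{\ell_t}\big)\ge\prod_tx_t(1-x_t/2)\ge q/2.$$
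The first $T/4$ gaps contain $\lfloor T/(4m)\rfloor$ disjoint runs. Since $qT=m^2$, the probability that none is a burst is $e^{-\Omega(m)}$.

The number of occurrences of $j$ in $[N/2]$ is binomial with mean $T/2$. So all these gaps lie in $[N/2]$ with probability $1-o(1)$. ∎

**Claim 16** *With probability $1-o(1)$, all of the following hold.*

1. *If $\ell$ is a multiple of $\ell_1$, every interval of at most $\ell$ positions contains at most $6q\ell$ of the starts $a_j$.*
2. *For every $t\le m+1$, every list has at most $4u2^{-t}$ free coordinates after its first $t$ samples.*
3. *For every label $j$ and every interval of $m^3k$ positions, no free coordinate of $F_j$ is constant on the samples of label $j$ in that interval.*

**Proof** (1) It suffices to treat $\ell=\ell_1$. Put $s=6q\ell_1\ge T$. If $s$ distinct labels start bursts in a given interval, these bursts occupy $s$ disjoint $(m+1)$-tuples of positions. There are at most $\binom{\ell_1}s(\prod_t\ell_t)^s$ choices of such tuples. For each choice, $\sigma$ is constant on every tuple with probability $k^{-ms}$. The total probability is at most
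$$\binom{\ell_1}sq^s\le(e/6)^s\le2^{-T}.$$
Take a union bound over at most $N$ intervals.

(2) Given $\sigma$ and $F$, the count is dominated by $\mathrm{Bin}(u,2^{1-t})$, whose mean is at least $u2^{-m}\ge T^2$. By the Chernoff bound, it exceeds twice this mean with probability at most $e^{-T^2/3}$. There are at most $kL(m+1)$ counts.

(3) By the Chernoff bound, a given label occurs fewer than $m^3/2$ times in a given interval with probability at most $e^{-m^3/8}$. Otherwise, a given free coordinate is constant there with probability at most $2^{1-m^3/2}$. There are at most $Nkd=2^{O(m^2)}$ cases. ∎

### D.3. Proof of Theorem 5

**Memory.** Assume the events of Claim 16, and consider any moment after the first pass. Fixed coordinates account for at most $k\rho$ entries in total. Since $m^3k\le N/2$, item 3 shows that no free coordinate survives a completed pass. We count the free entries of the current pass in three classes.

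- A list that has seen exactly $t\le m$ samples started within the last $2\ell_t$ positions, because $\ell_1+\dots+\ell_t<2\ell_t$. For each $t$, these lists hold at most $12q\ell_t\cdot4u2^{-t}=24qku2^{-m}$ free entries.
- Lists that have seen more than $m$ samples and started within the last $m^3k$ positions hold at most $6qm^3k\cdot2u2^{-m}$ free entries.
- Older lists hold no free entries, by item 3.

There are thus $O(m^3qku2^{-m})$ free entries. Each entry, label or counter takes $O(m^2)$ bits. Substituting $q=m^2/T$ and the bound on $u$, the total memory is
$$O\Big(\frac{m^8}{2^m}\cdot\frac{kd}{TL\rho}+m^2(N+k\rho)\Big).$$
The first term dominates, since $d/(2^mTL\rho)\ge T$ and $N+k\rho\le2kT$. Finally, $kd/T=k^2d/N$, $m^8=\Theta(\log^4T)$ and $2^m=\Theta(\Lambda(T))$. This gives the stated bound.

**Advantage.** The total variation distance between $P_j$ and the uniform distribution is $1-2^{-|J_j|}$. So the best advantage with full knowledge of $F$ is $1-\mathbb E\,2^{-|J_j|}$, which is at least $1/4$.

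On the events of Claim 16, the entries kept for an active label $j$ are exactly its fixed coordinates in $[d']$, with the correct values. By Claims 15 and 16, the advantage is at least
$$1-\mathbb E\,2^{-|J_j\cap[d']|}-o(1).$$
If $d'=d$, this is within $o(1)$ of the optimum.

Otherwise $d'/d\ge m/\rho$. Maclaurin's inequality states that, for nonnegative numbers, the average product over $r$-subsets is at most the $r$-th power of the mean. Apply it to the numbers equal to $1/2$ on $[d']$ and $1$ elsewhere:
$$\mathbb E\,2^{-|J_j\cap[d']|}\le\frac1{\rho+1}\sum_{r=0}^{\rho}\Big(1-\frac m{2\rho}\Big)^r\le\frac2m.$$
In this case the advantage is $1-o(1)$. ∎
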